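# The Number of Steps of a Barrier Method with Arbitrary Starting Point

Claude

*Autonomous unpublished manuscript*

**Summary.** The barrier method of Gaul and Hartung shifts each violated constraint by its current violation and becomes strictly feasible after an unspecified number of steps. This number is studied here. Let $q$ constraints be violated at the start, none by more than $e^L$ times its slack at some interior point, and let the satisfied constraints be shifted little enough. For a constant objective and exact minimization, $q$ steps suffice, without convexity. If the penalty parameters are also constant, the worst case is asymptotic, as $L\to\infty$, to

$$\min\Big\{q,\ \frac{L}{\log L}\,U\Big(\Big[\frac{\log q}{\log L}-1\Big]_+\Big)\Big\},$$

where $U$ is the renewal function of the uniform distribution. Linear inequalities attain this bound. A general objective and inexact minimization add at most a term proportional to $L$, provided the barrier has sufficient weight.

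## 1. Introduction

Gaul and Hartung [7] gave a barrier method that needs no feasible starting point. They proved that its sequential solutions are strictly feasible from some step $M$ on if the penalty parameters tend to infinity. They also recommended moving the barrier of each violated constraint up to the latest solution, but their proof draws no progress from this updating and gives no estimate of $M$. We ask what the updating achieves on its own, and in how many steps.

The classical search for an interior point [5, p. 195] satisfies the violated constraints in stages, each of which may need a whole sequence of minimizations. Later methods combine this search with the optimization, cf. [2], [9]. Polyak's modified barrier method [10] converges with a fixed parameter under second order conditions, by updating multipliers. Newton steps of shifted barrier methods have been counted for linear and convex programs [6], [8], with all shifts reduced in a common proportion. These results do not cover shifts that are read off the sequential solutions, and no bound for $M$ seems to be known.

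It is shown here that, on a compact region and with a small enough tolerance, the penalty parameters need not grow at all. For a system of continuous inequalities, with exact minimization and small shifts of the satisfied ones, every single step lowers the number of violated inequalities. The main result is the asymptotic worst case stated in the Summary, including its constant. For instance, with $q=L^2$ it is $eL/\log L$, whatever the fixed penalty parameter.

Three devices in the proof have precedents. Bounding a number of violations by a convex loss is familiar from classification [1]. Playing two decreasing quantities against each other is the idea of Radzik's analysis of the discrete Newton method [11]. Repeated constraints were used in [3] to steer a barrier trajectory.

## 2. The method and its number of steps

Let $f,g_1,\dots,g_m:\mathbf R^n\to\mathbf R$ be continuous, and let $f$ be minimized over $X$, where

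$$X:=\{x\mid g_i(x)\ge0\ \text{for all } i\},\qquad X^0:=\{x\mid g_i(x)>0\ \text{for all } i\}\ne\emptyset .$$

With $[y]_+:=\max\{y,0\}$ and $p>0$ put

$$\psi_p(t):=\big([1-p\log(1+t)]_+\big)^2\quad(t>-1),\qquad \psi_p(t):=\infty\quad(t\le-1).$$

This function is convex, nonincreasing, continuous as a map into $[0,\infty]$, and differentiable for $t>-1$. Raising $p$ raises it for $t<0$ and lowers it for $t>0$. Further,

$$\psi_p(0)=1,\qquad \psi_p(t)\ge1-2pt,\qquad \psi_p(t)=0\ \text{ for } t\ge\tau:=e^{1/p}-1. \tag{1}$$

For $\mu=1,2,\dots$ let parameters be prescribed with

$$p_0(\mu)\ge p_0>0,\quad p_i(\mu)\ge p>0,\quad b_i(\mu)>0,\quad \sum_\mu b_i(\mu)<\infty,\qquad i=1,\dots,m. \tag{2}$$

The penalty parameters are called *constant* if $p_0(\mu)=p_0$ and $p_i(\mu)=p$ throughout. The updating recommended in [7, Section 3] uses the shifts

$$s_i(\mu):=\begin{cases}-g_i(x_{\mu-1}),&\text{if } g_i(x_{\mu-1})<0,\\ b_i(\mu),&\text{otherwise,}\end{cases}\tag{3}$$

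and the sequential functionals

$$G(\mu,x):=\sum_{i=1}^m\psi_{p_i(\mu)}\Big(\frac{g_i(x)}{s_i(\mu)}\Big),\qquad F_\mu(x):=f(x)+p_0(\mu)G(\mu,x).$$

These are finite exactly on $X_\mu:=\{x\mid g_i(x)>-s_i(\mu)\text{ for all }i\}$. A *run* with tolerance $\delta\ge0$ consists of an arbitrary $x_0$ and points $x_\mu\in X_\mu$ with $F_\mu(x_\mu)\le\inf F_\mu+\delta$. In every run

$$s_i(\mu+1)\le\max\{s_i(\mu),\,b_i(\mu+1)\}, \tag{4}$$

so that

$$X\subset X_\mu\subset X_0:=\{x\mid g_i(x)\ge-\beta_i\text{ for all }i\},\qquad \beta_i:=[-g_i(x_0)]_++\sum_\mu b_i(\mu).$$

Let $M$ be the least index such that $x_\mu\in X^0$ for all $\mu\ge M$.

For an integer $q\ge1$ and $0\le\Delta<1$, a run is *of type* $(q,L,\Delta)$ if $g_i(x_0)<0$ for at most $q$ indices and there is a $z\in X^0$ with

$$-g_i(x_0)\le e^Lg_i(z)\quad\text{for all } i, \tag{5}$$

$$\tau\, b_i(\mu)\le g_i(z)\quad\text{for all } i,\mu, \tag{6}$$

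$$f(z)-\inf_{X_0}f+\delta\le\Delta\,p_0. \tag{7}$$

The method does not use $z$. The case $\Delta=0$ contains the search for an interior point, with $f=0$ and $\delta=0$. The requirement $\Delta<1$ corresponds to the condition on $p_0$ in the Remark of [7]. Define $\rho\in[0,1)$ by $\psi_p(-\rho)=1+\Delta$, and put

$$\kappa:=1/\log(1/\rho)\qquad(\kappa:=0\ \text{ if }\Delta=0).$$

Finally, let $S_\nu$ be the sum of the first $\nu$ of a sequence of independent random variables uniform on $[0,1]$, with $S_0=0$. The renewal function is $U(y):=\sum_{\nu\ge0}\mathbf P(S_\nu\le y)$. It vanishes for $y<0$. For $y\ge0$ the renewal equation, subadditivity and Wald's identity (cf. [4]) give

$$U(y)=1+\int_{y-1}^yU(t)\,dt,\qquad U(y+1)-U(y)\le U(1),\qquad 2y\le U(y)\le2y+2. \tag{8}$$

Hence $U(y)=e^y$ on $[0,1]$, $U$ is strictly increasing on $[0,\infty)$, and there

$$|U(y)-U(y')|\le e|y-y'|,\qquad U(y)\ge1+y. \tag{9}$$

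Put

$$\lambda:=\log L,\qquad Y:=\Big[\frac{\log q}{\lambda}-1\Big]_+,\qquad T=T(q,L):=\frac L\lambda\,U(Y).$$

The symbols $o$ and $O$ refer to $L\to\infty$ with $p$ and $\Delta$ fixed. They are uniform in $q$ and all other data, unless a restriction is stated.

**Theorem:** *Let (2) and (3) hold. Then*

**(i)** *if $X_0$ is compact, $\inf_{X^0}f=\inf_Xf$ and $\delta<p_0$, every run has $M<\infty$ and*

$$\inf_Xf\le\liminf_{\mu\to\infty} f(x_\mu)\le\limsup_{\mu\to\infty} f(x_\mu)\le\inf_Xf+\delta;$$

**(ii)** *for every run of type $(q,L,\Delta)$*

- a) *$M\le q$ if $\Delta=0$,*
- b) *$M\le\kappa L+(1+o(1))\,T$;*

**(iii)** *for every $q$ and every choice of the parameters (2) there are an $L$, a problem with $f=0$ and a starting point such that all runs with $\delta=0$ are of type $(q,L,0)$ and have $M=q$; the $g_i$ can be taken affine, or else concave with $n=1$, $m=q$;*

**(iv)** *for constant penalty parameters, the largest value $M^*(q,L,\Delta)$ of $M$ over all problems and all runs of type $(q,L,\Delta)$ satisfies*

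- a) *$M^*(q,L,0)=(1+o(1))\min\{q,T\}$,*
- b) *$M^*(q,L,\Delta)=\kappa L+(1+o(1))\,T$ for $q\ge L$.*

*Both formulas remain true if only $f=0$ and affine $g_i$ are admitted. If $\log q=o(\log^2L)$, then a) also remains true if only $f=0$, $n=1$ and concave $g_i$ are admitted.*

**Proof:** Two facts are used repeatedly. For $z\in X^0$,

$$f(x_\mu)+p_0(\mu)G(\mu,x_\mu)\le f(z)+p_0(\mu)G(\mu,z)+\delta. \tag{10}$$

Also, every index with $g_i(x)\le0$ contributes at least $1$ to $G(\mu,x)$. In particular $G(\mu,x)<1$ implies $x\in X^0$.

**(i):** Since $G(\mu,z)\le m$, (10) shows that $G(\mu,x_\mu)$ is bounded. As $\psi_p(t)\to\infty$ for $t\to-1$, there is a $\vartheta\in(0,1)$ with $-g_i(x_\mu)\le\vartheta s_i(\mu)$ for all $i,\mu$. Thus $s_i(\mu+1)\le\vartheta s_i(\mu)+b_i(\mu+1)$, and all shifts tend to zero.

It follows that all accumulation points lie in $X$, so $\liminf f(x_\mu)\ge\inf_Xf$ by compactness. It also follows that for each $z\in X^0$ one has $G(\mu,z)=0$ for large $\mu$. By (10),

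$$\limsup_{\mu\to\infty}\,\big(f(x_\mu)+p_0G(\mu,x_\mu)\big)\le\inf_Xf+\delta .$$

Hence $\limsup G(\mu,x_\mu)\le\delta/p_0<1$, which gives (i).

**(ii):** With $z$ as in (5)–(7) let

$$A_\mu:=\{i\mid-\tau g_i(x_\mu)>g_i(z)\},\qquad N_\mu:=|A_\mu|,\qquad a_\mu:=N_{\mu-1}-N_\mu .$$

If $i\notin A_{\mu-1}$, then $\tau s_i(\mu)\le g_i(z)$ by (3) and (6). So the $i$-th term of $G(\mu,z)$ vanishes, and $i\notin A_\mu$ because $x_\mu\in X_\mu$. All other terms of $G(\mu,z)$ are less than $1$. Therefore the sets $A_\mu$ decrease, $N_0\le q$, and by (7) and (10)

$$G(\mu,x_\mu)\le N_{\mu-1}+\Delta,\quad\text{with strict inequality if } N_{\mu-1}>0. \tag{11}$$

If $\Delta=0$, at most $[N_{\mu-1}-1]_+$ indices have $g_i(x_\mu)\le0$, and $A_\mu$ is among them. By induction their number is at most $[q-\mu]_+$. This proves a).

For b), let $L$ be large. For $i\in A_\mu$, $\mu\ge1$, put $r_{i\mu}:=g_i(x_\mu)/g_i(x_{\mu-1})\in(0,1)$. By (5),

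$$\sum_{k=1}^\mu\log\frac1{r_{ik}}\le L':=L+\log\tau,\qquad i\in A_\mu, \tag{12}$$

and by (1) and (11),

$$2p\sum_{i\in A_\mu}r_{i\mu}\le\sum_{i\in A_\mu}\big(\psi_p(-r_{i\mu})-1\big)\le a_\mu+\Delta. \tag{13}$$

By (11), $N_{\mu-1}=0$ implies $x_\mu\in X^0$. So $M$ exceeds the number of steps $\mu\ge1$ with $N_\mu\ge1$ by at most $2$. Among these steps we first count three kinds.

- Steps with $a_\mu=0$. Here (13) gives $r_{i\mu}\le\rho$ for all $i\in A_\mu$. By (12) there are at most $\kappa L'$ of them.
- Steps with $a_\mu\ge1$ and $N_\mu<L/\lambda^2$. Their values $N_\mu$ are distinct, so there are at most $L/\lambda^2$.
- Steps with $a_\mu>N_\mu\lambda^3/L$. There are at most $\log q/\log(1+\lambda^3/L)\le2L\lambda^{-3}\log q$.

By (9) the last two numbers are $O(T/\lambda)$. Let $R$ be the set of the remaining steps. It suffices to show $|R|\le(1+o(1))T$. Put

$$\ell:=\log\frac{pL}{\lambda^3},\qquad y_k:=\frac1\ell\log\frac{N_k\lambda^2}L\quad(k\in R),\qquad Y':=\Big[\frac1\ell\log\frac{q\lambda^2}L\Big]_+ .$$

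The $y_k$ decrease strictly and lie in $[0,Y']$.

Let $k\le\mu$ both belong to $R$. Since $A_\mu\subset A_k$ and $a_k+\Delta\le2a_k$, (13) shows that the mean of $r_{ik}$ over $i\in A_\mu$ is at most $e^{-\ell}N_k/N_\mu$. The inequality of the arithmetic and geometric means, together with $r_{ik}<1$, gives

$$\frac1{N_\mu}\sum_{i\in A_\mu}\log\frac1{r_{ik}}\ge\ell\,[1-y_k+y_\mu]_+ .$$

Summing over $k$ and using (12), we obtain for $y=y_\mu$

$$\Phi(y):=\sum_{k\in R,\ y_k\ge y}[1-y_k+y]_+\le\frac{L'}{\ell}. \tag{14}$$

Then (14) holds for every real $y$: either the sum is empty, or it does not decrease when $y$ is raised to the nearest $y_\mu$. Moreover $\Phi(y)=0$ for $y>Y'$.

For each $k\in R$ there is almost surely exactly one $\nu$ with $S_\nu\le y_k<S_{\nu+1}$. Given $S_\nu=y\le y_k$, the event $S_{\nu+1}>y_k$ has probability $[1-y_k+y]_+$. Consequently

$$|R|=\sum_{\nu\ge0}\mathbf E\,\Phi(S_\nu)\le\frac{L'}\ell\sum_{\nu\ge0}\mathbf P(S_\nu\le Y')=\frac{L'}\ell\,U(Y').$$

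Here $\ell=(1+o(1))\lambda$ and $|Y'-Y|=o(1+Y)$. By (9), $U(Y')=(1+o(1))U(Y)$, establishing b).

**(iii):** We give two constructions, which will also serve for (iv). Let $f=0$, $\delta=0$, $K\ge1$ and $q'\le q$. For $i=1,\dots,q'$ let there be given

- a step $j(i)\in\{1,\dots,K\}$ at which the $i$-th constraint is to become satisfied, with $\max_i j(i)=K$,
- ratios $r_{ik}\in(0,1)$ for $1\le k<j(i)$, and a number $\theta_i\in(0,1]$.

Put

$$v_{i0}:=1,\quad v_{ik}:=r_{i1}\cdots r_{ik},\quad \sigma_i:=\theta_iv_{i,j(i)-1},\quad \omega_{ik}(t):=|t\,\psi'_{p_i(k)}(t)|.$$

Suppose that

$$\sum_{j(i)=k}\omega_{ik}(\theta_i)>8\sum_{j(i)>k}\omega_{ik}(-r_{ik}),\qquad k=1,\dots,K-1, \tag{15}$$

$$\sigma_i\ge3e^{-L},\qquad i=1,\dots,q'. \tag{16}$$

We construct problems all of whose runs are of type $(q,L,0)$ and have $M\ge K$. In both, $g_i:=\Lambda\gamma_i$ with a large factor $\Lambda$, and $\bar b$ denotes an upper bound of all $b_i(\mu)$. The sequential functionals will have compact level sets, so runs exist. For $1\le k<K$ write

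$$H_k(x):=\sum_{j(i)\ge k}\psi_{p_i(k)}\big(\gamma_i(x)/v_{i,k-1}\big).$$

*Affine constraints.* Let $C\subset\mathbf R^K$ be a simplex with vertices $c_0,\dots,c_K$ and barycentric coordinates $\xi_0,\dots,\xi_K$. Define affine functions $\gamma_i$ by

$$\gamma_i(c_k):=\begin{cases}-v_{ik},&k<j(i),\\ \sigma_i,&k=j(i),\\ \sigma_i/2,&k>j(i).\end{cases}$$

Add the $K+1$ constraints $\Lambda\xi_h\ge0$ and start at $x_0:=c_0$, where exactly $q'$ constraints are violated. Fix $z\in\operatorname{int}C$ so near $c_K$ that $\gamma_i(z)\ge\sigma_i/3$ for all $i$. Then (5) follows from (16), and (6) holds for large $\Lambda$.

Let $1\le k<K$ and $h\ne k$. The difference $\gamma_i(c_k)-\gamma_i(c_h)$ is at least $\sigma_i/2$ if $j(i)=k$. It is at least $-v_{ik}-\sigma_i\ge-2v_{ik}$ if $j(i)>k$. Hence by (15)

$$\nabla H_k(c_k)\cdot(c_h-c_k)\ge\frac12\sum_{j(i)=k}\omega_{ik}(\theta_i)-2\sum_{j(i)>k}\omega_{ik}(-r_{ik})>0 .$$

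As $H_k$ is convex, $c_k$ is its only minimizer on $C$.

Choose any run for each $\Lambda$. We show by induction that

$$x_k\to c_k\quad\text{as }\Lambda\to\infty,\qquad k=0,\dots,K-1. \tag{17}$$

By (4), $\xi_h>-\bar b/\Lambda$ on every $X_\mu$, $\mu\ge1$. So $x_k$ stays bounded and its accumulation points lie in $C$. Suppose $x_{k-1}\to c_{k-1}$. Then $s_i(k)/\Lambda\to v_{i,k-1}$ for $j(i)\ge k$, while eventually $s_i(k)\le\bar b$ for $j(i)<k$.

At a fixed $x\in\operatorname{int}C$ near $c_k$, the terms of $G(k,x)$ belonging to the $\xi_h$ and to the indices with $j(i)<k$ therefore vanish eventually. Every accumulation point $\hat x$ of $x_k$ thus satisfies

$$H_k(\hat x)\le\limsup_{\Lambda\to\infty} G(k,x_k)\le\lim_{\Lambda\to\infty} G(k,x)=H_k(x).$$

Letting $x\to c_k$ gives $\hat x=c_k$, which proves (17). Since the runs were chosen arbitrarily, for large $\Lambda$ every run has $x_{K-1}\notin X$, and so $M\ge K$.

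*Concave constraints in one variable.* Assume in addition that all $r_{ik}\le1/5$, and now put $c_k:=2^{-k}$. Let $\gamma_i$ be the piecewise affine function through the points

$$(0,\sigma_i/2),\qquad(c_{j(i)},\sigma_i),\qquad(c_k,-v_{ik})\quad(0\le k<j(i)),$$

continued affinely outside $[0,1]$. Its slope on $[0,c_{j(i)}]$ is $2^{j(i)-1}\sigma_i$. On $[c_k,c_{k-1}]$, $1\le k\le j(i)$, the slope is negative, with modulus between $\frac45\,2^kv_{i,k-1}$ and $2^{k+1}v_{i,k-1}$. Since $r_{ik}\le1/5$, the function $\gamma_i$ is concave.

The right derivative of the convex function $H_k$ at $c_k$ is positive. By (15) its left derivative is at most

$$-2^{k-1}\sum_{j(i)=k}\omega_{ik}(\theta_i)+2^{k+2}\sum_{j(i)>k}\omega_{ik}(-r_{ik})<0 .$$

So $c_k$ is the only minimizer of $H_k$.

Take $x_0:=1$, $z:=0$, and $\Lambda$ with $\Lambda\sigma_i/2\ge\tau\bar b$ for all $i$. Then (5) and (6) hold. If $x_{k-1}=c_{k-1}$, then $G(k,\cdot)-H_k$ is nonnegative and vanishes at $c_k$. Thus $x_k=c_k$ for all $k<K$, and again $M\ge K$.

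To obtain (iii), take $K=q'=q$ and $j(i)=i$. Choose $\theta_i$ with $\omega_{ii}(\theta_i)>0$, then the $r_{ik}\le1/5$ so small that (15) holds, and then $L$ so large that (16) holds. Together with (ii), a) this gives $M=q$.

**(iv):** The upper bounds are contained in (ii). For the lower bounds we find data satisfying (15) and (16) with $K=(1+o(1))\min\{q,T\}$.

Let $L$ be large. Now $\omega_{ik}=\omega$ is independent of $i,k$. With $\theta:=\min\{1,\tau/2\}$ we have $\omega(\theta)>0$. Writing a ratio as $r=u/(1+u)$, $u>0$, we have

$$\omega(-r)=2pu\big(1+p\log(1+u)\big)=O(\max\{u,u^2\}),\qquad \log\frac1r=\log\Big(1+\frac1u\Big). \tag{18}$$

Put $B:=L/(\lambda+\sqrt\lambda)$, so that $L=\lambda B+\sqrt\lambda\,B$.

*The case $q<L$.* Here $T=L/\lambda$. Take $K=q'=\min\{q,\lfloor B\rfloor\}$, $j(i)=i$, $\theta_i=\theta$ and $r_{ik}=1/L$. The right side of (15) is $O(1/\lambda)$, and $\log(3/\sigma_i)\le\lambda B+O(1)\le L$. So (15) and (16) hold.

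*The case $q\ge L$.* Here $q=L^{Y+1}$, and $q\ge T$ by (8). Put $J:=\lfloor BU(Y)\rfloor$ and $K:=J+1$, so that $K=(1+o(1))T$. Define new numbers

$$y_k:=\min\{y\ge0\mid BU(y)\ge k\}\in[0,Y],\qquad k=1,\dots,J.$$

For $y\le Y$, exactly $\lfloor BU(y)\rfloor$ of them are at most $y$. By (8) an interval of length $1$ contains at most $eB+1\le3B$ of them. Summing geometric series gives

$$\sum_{k=1}^JL^{-|y_k-y|/4}\le7B\qquad\text{for every real }y. \tag{19}$$

For $0\le y\le Y$ the renewal equation in (8) gives

$$\sum_{k:\ y_k\le y}[1-y+y_k]_+=\int_{y-1}^y\big(\lfloor BU(y)\rfloor-\lfloor BU(t)\rfloor\big)\,dt\le B+1. \tag{20}$$

For each $j\le J$ take $a_j:=\lceil\sqrt\lambda\,L^{Y-y_j}\rceil$ indices $i$ with $j(i)=j$ and $\theta_i=\theta$. For $k<j$ write $\eta:=y_j-y_k\ge0$, and let their ratios be given by

$$u_{ik}:=\begin{cases}L^{\eta-1},&\eta\le1,\\ L^{(\eta-1)/4},&\eta>1.\end{cases}$$

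Take one further index, denoted $*$, with $j(*)=K$ and $u_{*k}:=a_k^{1/4}$. By (19) the number of indices is

$$q'\le1+14\sqrt\lambda\,L^YB=O(q/\sqrt\lambda),$$

so $q'\le q$.

To check (15), fix $k\le J$ and note that $a_j\le2a_kL^{-\eta}$. By (18), the group $j>k$ contributes to the right side

$$O(a_k/L)\quad\text{if }\eta\le1,\qquad O\big(a_kL^{-1-(\eta-1)/2}\big)\quad\text{if }\eta>1.$$

There are at most $3B$ groups of the first kind, and (19) with $y=y_k+1$ applies to the second. Together they contribute $O(a_k/\lambda)$. The index $*$ contributes $O(a_k^{1/2})=O(a_k\lambda^{-1/4})$. The left side equals $a_k\omega(\theta)$, so (15) holds.

To check (16), observe that $\log(1/r_{ik})$ is at most $\lambda(1-\eta)+\log2$ if $\eta\le1$, and at most $L^{-(\eta-1)/4}$ if $\eta>1$. So for $i\ne*$, (19) and (20) give

$$\log(3/\sigma_i)\le\lambda(B+1)+10B+O(1)\le L.$$

For $v:=v_{*J}$, (19) with $y=Y$ gives

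$$\log\frac1v\le\sum_{k=1}^Ja_k^{-1/4}\le7B\lambda^{-1/8}=o(L/\lambda). \tag{21}$$

We may therefore take $\theta_*:=3e^{-L}/v\le1$, so that $\sigma_*=3e^{-L}$. Thus (16) holds, and the affine construction proves a).

*One variable.* If $\log q=o(\lambda^2)$, then $T=o(L)$ by (8). Form the above data for $\tilde L:=L-2T$ in place of $L$. By (9), $T(q,\tilde L)=(1+o(1))T$, so still $K=(1+o(1))\min\{q,T\}$. Now divide all ratios by $5$. By (18) this preserves (15). It lowers each $\log\sigma_i$ by at most $K\log5\le2T$, so (16) holds for $L$. The second construction therefore applies.

*Part b).* By a) we may assume $\Delta>0$. Take the affine problem of the case $q\ge L$ with $\delta:=\Delta p_0$, so that (7) holds, and minimize exactly up to step $J$. Fix $z'\in\operatorname{int}C$ near $c_J$ with $\gamma_*(z')\le-v/2$ and $\gamma_i(z')>0$ for $i\ne*$. For large $\Lambda$, (17) and (4) give $\gamma_*(x_J)\le-v/2$ and, for all $\mu>J$, the following:

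- All shifts except $s_*(\mu)$ are at most $\bar b$. Hence on the segment $[z',z]$ all terms of $G(\mu,\cdot)$ other than the term $*$ vanish.
- One has $\gamma_*\le2\sigma_*$ on $X_\mu$, because $\gamma_*\le\sigma_*$ on $C$.

Put $w_J:=v/2$ and $w_\mu:=\rho w_{\mu-1}-2\sigma_*$ for $\mu>J$. As long as $w_\mu>0$, choose $x_\mu\in[z',z]$ with $\gamma_*(x_\mu)=-w_\mu$.

These points are $\delta$-optimal. Indeed, with $s:=s_*(\mu)/\Lambda\ge w_{\mu-1}$, (1) gives

$$\inf G(\mu,\cdot)\ge1-4p\sigma_*/s.$$

On the other hand $w_\mu/s\le\rho-2\sigma_*/s$, and $\psi_p'\le-2p$ on $(-1,0]$, so

$$G(\mu,x_\mu)=\psi_p(-w_\mu/s)\le1+\Delta-4p\sigma_*/s .$$

Finally $w_{J+h}\ge\rho^hv/2-2\sigma_*/(1-\rho)$. By (21) this is positive for all $h$ up to $\kappa L-o(T)$. Continuing afterwards with exact minimizers, we obtain a run of type $(q,L,\Delta)$ with

$$M\ge J+\kappa L-o(T)=\kappa L+(1-o(1))T.$$

All parts are now established. ∎

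**Corollary:** *For constant penalty parameters and $L\to\infty$,*

$$M^*(\lceil L^a\rceil,L,0)\sim e^{a-1}\frac L{\log L}\qquad\text{for }1\le a\le2,$$

$$M^*(q,L,0)\sim\frac{2L\log q}{\log^2L}\qquad\text{if }\ \frac{\log q}{\log L}\to\infty .$$

This follows from (iv), a) and (8).

**Remark:** Condition (6) can be met without knowing $z$. Since $b_i(\mu)\to0$, it holds for all $\mu$ beyond some $\mu_0$. If (7) holds, part (ii) applies to the run starting at $x_{\mu_0}$, with $q=m$ and any $L\ge\max_i\log(\beta_i/g_i(z))$. In particular $M\le\mu_0+m$ for $f=0$, $\delta=0$. For the choice below, $\mu_0$ is of order $\log\log(1/\min_ig_i(z))$ as the smallest slack tends to zero.

**Method**

*Step 1:* Fix $p>0$ and $p_0>\delta\ge0$ once and for all, and put $b_i(\mu):=\exp(-2^\mu)$. From any $x_0$ form the shifts (3), and minimize $F_1$ to within $\delta$.

*Step $\mu$:* Form the shifts (3) from $x_{\mu-1}$, and minimize $F_\mu$ to within $\delta$, with $p_0$ and $p$ unchanged.

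## 3. Conclusion

Under the assumptions of (i), the updating of the shifts can replace the growth of the penalty parameters. Under (5)–(7), part (ii) bounds the number of steps for every choice of the parameters (2), including those of [7].

For constant parameters and $\Delta=0$, the worst case is one constraint gained per step until $q$ reaches about $L/\log L$. Beyond $q=L$ it follows the renewal function and grows only logarithmically in $q$. Its leading term does not depend on $p$, and it is the same for linear inequalities as for arbitrary continuous ones.

The steps counted are global minimizations to within $\delta$, and the work inside them is not estimated. The linear examples have growing dimension. The term $\kappa L$ is attained by using up the tolerance $\delta$, and no claim is made that it is needed for convex programs solved exactly. Growing penalty parameters can lower the dependence on $L$, but by (iii) no growth prescribed in advance improves the bound $q$ for all $L$.

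## References

[1] CORTES, C., and V. VAPNIK: Support-vector networks. Machine Learning 20 (1995), 273–297.

[2] DE MARCHI, A., and A. THEMELIS: A penalty barrier framework for nonconvex constrained optimization. J. Nonsmooth Anal. Optim. 5 (2025), 14585.

[3] DEZA, A., E. NEMATOLLAHI, R. PEYGHAMI and T. TERLAKY: The central path visits all the vertices of the Klee–Minty cube. Optim. Methods Softw. 21 (2006), 851–865.

[4] FELLER, W.: An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York (1971).

[5] FIACCO, A. V., and G. P. MCCORMICK: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York (1968).

[6] FREUND, R. M.: Theoretical efficiency of a shifted-barrier-function algorithm for linear programming. Linear Algebra Appl. 152 (1991), 19–41.

[7] GAUL, W., and J. HARTUNG: A barrier method with arbitrary starting point. Math. Operationsforsch. Statist., Ser. Optimization 10 (1979).

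[8] KARIMI, M., and L. TUNÇEL: Primal-dual interior-point methods for domain-driven formulations. Math. Oper. Res. 45 (2020), 591–621.

[9] POLAK, E., R. TRAHAN and D. Q. MAYNE: Combined phase I–phase II methods of feasible directions. Math. Programming 17 (1979), 61–73.

[10] POLYAK, R.: Modified barrier functions (theory and methods). Math. Programming 54 (1992), 177–222.

[11] RADZIK, T.: Newton's method for fractional combinatorial optimization. In: Proc. 33rd IEEE Symposium on Foundations of Computer Science, pp. 659–669 (1992).
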